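# Simple Empirical Covers Can Learn Where No Glivenko–Cantelli Sieve Can

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a learner must predict nearly as well as each model in a class, after a number of samples that may depend on the model but not on the distribution of the data. For 0/1-valued models, structural risk minimization is known to achieve this whenever any method does. We show that this is false for $[0,1]$-valued models under absolute loss. Our example consists of the translates of one radial function on the sequence space $c_0$. The simple empirical covering procedure of Buescher and Kumar learns this class. In contrast, take any method whose possible outputs at each sample size form a uniform Glivenko–Cantelli class. For some fixed model in our class, the worst-case error of that method on noise-free data is at least $1/2$ at every sample size. We also show that a version of the covering procedure with countably many nested structures learns every class of $[0,1]$-valued models that can be learned in this sense.

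## 1 Introduction

Imagine fitting noisy measurements with a model from a family too rich to be searched all at once. The usual course is to arrange the family, or an approximation of it, in levels $\mathcal H^1\subseteq\mathcal H^2\subseteq\cdots$, each small enough that training error is a reliable guide within it. One then limits the level according to the amount of data. The method of sieves [1] does this directly, and structural risk minimization [2] does it through a penalty.

Buescher and Kumar [3] use the levels differently. For each way of labeling a small part of the sample, they keep a simplest hypothesis that fits it, however high its level may be. The remaining data then decide among these candidates. They prove that this procedure learns when empirical distances converge simultaneously on every level. The advantages they claim are that no level's complexity has to be computed and that the comparison follows the observed data.

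We ask whether the convergence assumption marks the limit of their procedure, and whether the procedure can solve problems that sieves cannot. Our criterion is the one that their proof delivers: the learner must compete with each fixed hypothesis, uniformly over all distributions. For 0/1-valued hypotheses there is nothing to gain. A class is learnable in this sense exactly when it is a countable union of classes of finite VC dimension, and structural risk minimization then learns it ([4], [5, Chapter 7]).

One would expect the same for $[0,1]$-valued hypotheses under absolute loss, since uniform learnability is there equivalent to uniform convergence ([6], [7]). We show otherwise, by means of an explicit class $\mathcal H$ with two properties.

- Given any countable list of uniform Glivenko–Cantelli classes, inside $\mathcal H$ or not, there is an $h\in\mathcal H$ that none of them approximates to within less than $1/2$ in the worst case over distributions (Theorem 3.1). The value $1/2$ is the largest possible, because a constant function attains it.
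- The procedure of [3], applied without change to any enumeration of a natural countable subclass, competes with every member of $\mathcal H$ (Theorem 4.1).

Thus the procedure works in a case that its original assumption cannot reach under any choice of levels. We then give a necessary and sufficient condition for learning $[0,1]$-valued classes. Under this condition, the procedure succeeds once it is given one nested structure for each accuracy.

Section 2 fixes the notion of learning. Section 3 presents the example and the lower bound, and compares them with earlier work. Section 4 treats simple empirical covers.

## 2 Learning

Labels lie in $[0,1]$, and all hypotheses map a set $X$ to $[0,1]$. A labeled sample $\tilde s(m)=[(x_1,y_1),\dots,(x_m,y_m)]$ is drawn independently from a distribution $P$ on $X\times[0,1]$. No restriction is placed on $P$. We write

$$\operatorname{err}(P,h)=E_P|h(x)-y|,\qquad f_{\rm emp}[\tilde s(m),h]=\frac1m\sum_{i=1}^m|h(x_i)-y_i|.$$

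For a distribution $\mu$ on $X$ and points $\tilde x=[x_1,\dots,x_n]$, the true and empirical distances between hypotheses are

$$d_\mu(g,h)=E_\mu|g-h|,\qquad \rho_{\tilde x}(g,h)=\frac1n\sum_{i=1}^n|g(x_i)-h(x_i)|.$$

A *procedure* maps labeled samples to hypotheses, which need not belong to the class being learned. A *nested structure* is an increasing sequence of classes, called its *levels*. As in [3], we leave measurability aside. All distributions in our lower bounds are discrete.

**Definition 2.1.** A procedure $A$ *competes with* $h$ if, for every $\epsilon>0$,

$$\sup_P P^m\big[\operatorname{err}(P,A[\tilde s(m)])>\operatorname{err}(P,h)+\epsilon\big]\to0\quad\text{as }m\to\infty .$$

It *learns* $\mathcal H$ if it competes with every $h\in\mathcal H$.

This is called nonuniform learning in [5]. It is stronger than convergence for each fixed $P$, which goes by that name in [3].

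We measure the size of a class by Rademacher averages. Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs.

**Definition 2.2.** For a nonempty class $\mathcal G$ and $\tilde x\in X^m$, let

$$R_{\tilde x}(\mathcal G)=E\sup_{g\in\mathcal G}\frac1m\sum_{i=1}^m\sigma_ig(x_i),\qquad R_m(\mathcal G)=\sup_{\tilde x\in X^m}R_{\tilde x}(\mathcal G),\qquad r(\mathcal G)=\limsup_{m\to\infty}R_m(\mathcal G).$$

We call $\mathcal G$ a (uniform) *Glivenko–Cantelli class*, or *GC class*, if $r(\mathcal G)=0$.

We need two standard facts (see [5, Chapter 26] and [8]). First, suppose there are $K$ vectors in $[0,1]^m$ such that each $(g(x_i))_{i\le m}$, $g\in\mathcal G$, is within $\epsilon$ of one of them in mean absolute difference. Then Massart's lemma gives

$$R_{\tilde x}(\mathcal G)\le\epsilon+\sqrt{(2\ln K)/m}.\tag{2.1}$$

Second, symmetrization, contraction and McDiarmid's inequality give, for every $P$ and $t>0$,

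$$P^m\Big[\sup_{g\in\mathcal G}\big|\operatorname{err}(P,g)-f_{\rm emp}[\tilde s(m),g]\big|>2R_m(\mathcal G)+t\Big]\le2e^{-2mt^2}.\tag{2.2}$$

With $y=h(x)$, this also bounds $\sup_{g\in\mathcal G}|d_\mu(g,h)-\rho_{\tilde x}(g,h)|$ for any fixed $h$.

The next lemma, which is routine, connects $r$ with the convergence conditions of [3].

**Lemma 2.1.**

*(a) $\mathcal G$ is a GC class if and only if $\sup_{g\in\mathcal G}|\operatorname{err}(P,g)-f_{\rm emp}[\tilde s(m),g]|\to0$ in probability, uniformly in $P$.*

*(b) If $\sup_{g,g'\in\mathcal G}|d_\mu(g,g')-\rho_{\tilde x}(g,g')|\to0$ in probability, uniformly in $\mu$, then $\mathcal G$ is a GC class.*

*(c) For every $m$ and $\gamma<r(\mathcal G)$ there is a finitely supported $P$ under which every hypothesis has error $1/2$, while $E\inf_{g\in\mathcal G}f_{\rm emp}[\tilde s(m),g]\le1/2-\gamma$.*

*Proof:* See the Appendix.

By (a), a finite union of GC classes is a GC class. By (b), when all distributions are allowed, the assumption of [3, Theorem 4.1] forces every level to be a GC class.

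## 3 The Limits of A Priori Complexity Selection

We first say which procedures the lower bound covers.

**Definition 3.1.** A procedure is a *GC sieve* if, for each $m$, all of its possible outputs on $m$ samples lie in some GC class $\mathcal G_m$.

Nothing is assumed about how the output is chosen from $\mathcal G_m$, or about how fast these classes grow.

The main examples are *penalty methods*. Such a method takes a nested structure $\{\mathcal G^k\}$ and minimizes, to within $1/m$,

$$f_{\rm emp}[\tilde s(m),g]+\operatorname{pen}(m,k)\qquad\text{over }k\ge1,\ g\in\mathcal G^k.\tag{3.1}$$

Here $\operatorname{pen}(m,k)\in[0,\infty]$, $\operatorname{pen}(m,1)<\infty$, and $\operatorname{pen}(m,k)\to\infty$ as $k\to\infty$. This includes structural risk minimization and, with penalties $0$ and $\infty$, the method of sieves. The selected level satisfies $\operatorname{pen}(m,k)\le\operatorname{pen}(m,1)+2$, so it is bounded for each $m$. Hence a penalty method with GC levels is a GC sieve. The same holds for penalties computed from the data, as proposed in [9], provided that the conditions above hold uniformly in the data.

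We now give the example. Let $X=c_0$, the Banach space of real sequences tending to zero, with the supremum norm. Put

$$\psi(t)=\sin^2\Big(\frac\pi2\sqrt{\log_3(1/t)}\Big)\qquad(0<t\le1),$$

and $\psi(t)=0$ for $t=0$ and for $t>1$. The *radial class* is

$$\mathcal H=\{h_c:c\in c_0\},\qquad h_c(x)=\psi(\|x-c\|).\tag{3.2}$$

The function $\psi$ is continuous on $(0,\infty)$. The value $\psi(3^{-j^2})$ is $0$ for even $j$ and $1$ for odd $j$. Thus $h_c$ swings between $0$ and $1$ infinitely often near its center, but ever more slowly on a logarithmic scale.

**Theorem 3.1.** *Let $\mathcal G_1,\mathcal G_2,\dots$ be any GC classes of $[0,1]$-valued functions on $c_0$. For every $c$ in a dense $G_\delta$ subset of $c_0$ and every $i$,*

$$\sup_\mu\ \inf_{g\in\mathcal G_i}d_\mu(g,h_c)\ge\frac12,$$

*where $\mu$ ranges over finitely supported distributions.*

*Proof:* See the Appendix.

The theorem rests on the following finite statement. It says that a small class cannot tell near points from far points in a high-dimensional torus, even when the two distances have a very large ratio.

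**Lemma 3.1.** *Let $k,D\ge1$ be integers, and let $T=(\mathbb Z/N\mathbb Z)^{D^k}$ with $N=2\cdot3^k$. For $v\in T$, let $|v|$ be the largest cyclic distance of a coordinate of $v$ from $0$. Fix $b\in\{0,1\}$. On $W_c=\{x:|x-c|\in\{1,3^k\}\}$, let $y_c(x)=b$ if $|x-c|=1$, and $y_c(x)=1-b$ otherwise. For every nonempty $\mathcal G\subseteq[0,1]^T$, there are $c\in T$ and a distribution $\mu$ on $W_c$ such that*

$$\inf_{g\in\mathcal G}E_\mu|g-y_c|\ge\frac12-kR_D(\mathcal G).$$

*Proof:* See the Appendix.

Say that $P$ is *labeled by* $h$ if $y=h(x)$ almost surely, so that $\operatorname{err}(P,h)=0$.

**Corollary 3.1.** *Let $A$ be a GC sieve on $c_0$. The following hold for every $c$ in a dense $G_\delta$ set.*

*(a) For each $m$ and $\eta>0$ there is a $P$ labeled by $h_c$ such that $\operatorname{err}(P,A[\tilde s(m)])>1/2-\eta$ for every sample.*

*(b) For each sequence $\epsilon_m\to0$ there is a single $P$ labeled by $h_c$ such that $\operatorname{err}(P,A[\tilde s(m)])\ge\epsilon_m$ for all large $m$ and every sample.*

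*In particular, no GC sieve learns the radial class.*

*Proof:* By taking finite unions, we may assume that the classes $\mathcal G_m$ increase. Theorem 3.1 gives (a).

For (b), choose $m_1<m_2<\cdots$ with $\epsilon_m\le2^{-j}/3$ for $m\ge m_j$. Choose $\mu_j$ with $d_{\mu_j}(g,h_c)\ge1/3$ for all $g\in\mathcal G_{m_{j+1}}$. Give $P$ the marginal $\sum_{j\ge1}2^{-j}\mu_j$. For $m_j\le m<m_{j+1}$, every output has error at least $2^{-j}/3$. $\square$

A penalty method might try to escape by using levels that are not GC classes. It then fits pure noise.

**Corollary 3.2.** *Consider a penalty method on an arbitrary nested structure over $c_0$, with $\operatorname{pen}(m,k)\to0$ as $m\to\infty$ for each $k$. At least one of the following holds.*

*(a) The method satisfies the conclusions of Corollary 3.1.*

*(b) There is a $\gamma>0$ such that, for all large $m$, some $P$ gives every hypothesis error $1/2$ while the method's expected training error is at most $1/2-\gamma$.*

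*Proof:* If every level is a GC class, then (a) holds. Otherwise, choose $k$ and $\gamma$ with $0<2\gamma<r(\mathcal G^k)$. By (3.1), the training error is at most $\inf_{g\in\mathcal G^k}f_{\rm emp}[\tilde s(m),g]+\operatorname{pen}(m,k)+1/m$. Apply Lemma 2.1(c) with $2\gamma$. $\square$

Learning without uniform convergence is known in stochastic convex optimization [10] and in classification with infinitely many labels [11]. The closest earlier result is that of Alon, Hanneke, Holzman and Moran [12], who give a learnable class of partially defined concepts that no class of finite VC dimension extends. In all of these settings, uniform convergence already fails to characterize uniform learning. In ours it does characterize uniform learning, and the gap appears only when complexity must be selected. The proof in [12] shows that any extension has superpolynomially many patterns. That argument is unavailable here, since small pieces of the radial class are approximated on any $m$ points by $(m+1)^3$ patterns (see Lemma 4.2).

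Two ingredients have precedents. Ashlagi, Livni, Moran and Waknine [13] observe that separating distance at most $t$ from distance more than $3t$ is learnable in every metric space, and that the factor $3$ is sharp. Both sides of our example use this threshold. Averaging over a discrete torus with random signs follows Enflo [14] and Mendel and Naor [15], who use it to rule out embeddings of metric spaces.

## 4 Learning with Simple Empirical Covers

We recall the construction of [3]. Fix a nested structure $\{\mathcal H^k\}$ and $M\ge1$.

**Definition 4.1.** A set $\mathcal A\subseteq\bigcup_k\mathcal H^k$ is an *$M$-simple empirical $\tau$-cover* on $\tilde x\in X^n$ if, for every $k$ and $h\in\mathcal H^k$, some $g\in\mathcal A\cap\mathcal H^{\lceil Mk\rceil}$ satisfies $\rho_{\tilde x}(g,h)<\tau$.

Such a cover exists with at most $\lceil2/\tau\rceil^n$ members. Divide $[0,1]^n$ into that many boxes of side at most $\tau/2$. For each box that contains the value vector of some hypothesis, keep one such hypothesis of least level. We call this the *box construction*.

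**Procedure 4.1** (Buescher and Kumar). Fix positive tolerances $\tau_n\to0$, bounds $N_n$, and a split $n=n(m)<m$ such that

$$n\to\infty\quad\text{and}\quad\frac{\ln(2N_n)}{m-n}\to0.\tag{4.1}$$

1. Let $\tilde x$ consist of the first $n$ inputs.
2. Form an $M$-simple empirical $\tau_n$-cover $\mathcal A(\tilde x)$ with at most $N_n$ members.
3. Return a member of $\mathcal A(\tilde x)$ that minimizes $f_{\rm emp}$ on the other $m-n$ labeled points.

We denote this procedure by $g_{\rm sec}$ and call $\mathcal A(\tilde x)$ the *pool*. The parameters in [3, Procedure 4.2] satisfy (4.1). The procedure need not be a GC sieve, because Step 2 places no bound on the level.

**Lemma 4.1.** *Let Step 2 be replaced by any rule that forms a pool of at most $N_n$ hypotheses from $\tilde x$. Suppose that, for every $\epsilon>0$,*

$$\sup_\mu\mu^n\Big[\min_{g\in\mathcal A(\tilde x)}d_\mu(g,h)>\epsilon\Big]\to0 .$$

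*Then the procedure competes with $h$.*

*Proof:* Condition on $\tilde x$. By Hoeffding's inequality, all the estimates in Step 3 are accurate to within $\epsilon$, except with probability at most $2N_ne^{-2(m-n)\epsilon^2}$. This tends to zero by (4.1). When they are accurate, the output has error at most $\operatorname{err}(P,h)+\min_{g\in\mathcal A(\tilde x)}d_\mu(g,h)+2\epsilon$, where $\mu$ is the marginal of $P$. $\square$

### 4.1 The case of the radial class

**Theorem 4.1.** *Let $Q$ be any countable dense subset of $c_0$. Let $\mathcal H^1\subseteq\mathcal H^2\subseteq\cdots$ be any finite sets whose union is $\{h_q:q\in Q\}$. With this structure, and any choice of covers in Step 2, $g_{\rm sec}$ learns the entire radial class (3.2).*

We begin with the slow oscillation of $\psi$. For every $\epsilon>0$ there is a $\delta>0$ such that, for $s,t\ge0$,

$$|\psi(s)-\psi(t)|\le\epsilon\quad\text{whenever }s\le2t,\ \ t\le2s,\ \ |s-t|\le\delta.\tag{4.2}$$

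Indeed, if $s=0$ then $t=0$. If $0<s\le1/2$, the difference is at most $(\pi/2)/\sqrt{\log_3(1/s)}$, because $\sin^2$ is 1-Lipschitz and $|\log_3(s/t)|<1$. This settles all $s$ below some $s_0>0$. For larger $s$, use the uniform continuity of $\psi$ on $[s_0/2,\infty)$.

In particular, for vectors $w,w'$,

$$\big|\psi(\|w\|)-\psi(\|w'\|)\big|\le\epsilon\quad\text{whenever }\|w-w'\|\le\min\{\delta,\|w\|/2\}.\tag{4.3}$$

**Lemma 4.2.** *Let $\epsilon,\delta$ satisfy (4.2). For every $z\in c_0$, we have $r(\{h_c:\|c-z\|\le\delta\})\le\epsilon$.*

*Proof:* Take $x_1,\dots,x_m$ and put $x_0=z$. Given $c$ with $\|c-z\|\le\delta$, let $x_j$ be nearest to $c$ among $x_0,\dots,x_m$, and let $a=\|x_j-c\|\le\delta$. For $i\ge1$, set

$$s_i=\|x_i-c\|,\qquad t_i=\max\{a,\|x_i-x_j\|\}.$$

The triangle inequality gives $|s_i-t_i|\le a$, and both $s_i$ and $t_i$ are at least $a$. Hence (4.2) applies, and $|h_c(x_i)-\psi(t_i)|\le\epsilon$.

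The vector $(\psi(t_i))_{i\le m}$ is determined by $j$, the set $\{i\ge1:\|x_i-x_j\|\le a\}$, and the number $\psi(a)$. There are $m+1$ choices of $j$, and then at most $m+1$ choices of the set. Round $\psi(a)$ to a multiple of $1/m$. We obtain at most $(m+1)^3$ vectors that approximate the class to within $\epsilon+1/m$. Now apply (2.1). $\square$

We turn to the theorem. The difficulty is that a hypothesis of very high level, centered far from $c$, may fit $h_c$ on the sample and yet generalize badly. However, such a hypothesis is nearly constant near $c$. It can fit only if $h_c$ is nearly constant on the mass lying near $c$. In that case a hypothesis of bounded level is good, and the pool contains one.

*Proof of Theorem 4.1:* Fix $c$ and $\epsilon\in(0,1)$, and take $\delta$ from (4.2). Put $\delta_0=\delta$ and $J=\lceil1/\epsilon\rceil$. For $j=1,\dots,J$ in turn, choose a finite set $Q_j\subseteq Q$ such that

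- $0<\|q-c\|\le\delta_{j-1}/2$ for all $q\in Q_j$, and
- every $\alpha\in[0,1]$ is within $\epsilon$ of $\psi(\|q-c\|)$ for some $q\in Q_j$,

and set $\delta_j=\frac12\min_{q\in Q_j}\|q-c\|$. This is possible because $Q$ is dense, and $\psi$ is continuous and onto $[0,1]$ on each interval $(0,t)$. Choose $K$ so that $\mathcal H^K$ contains $h_q$ for all $q\in Q_1\cup\dots\cup Q_J$. None of these choices involves the distribution.

Now take any $\mu$. The $J$ shells $\{x:\delta_j\le\|x-c\|<\delta_{j-1}\}$ are disjoint, so one has mass at most $\epsilon$. Fix its index $j$, and put

$$B=\{x:\|x-c\|<\delta_j\},\qquad V(\alpha)=E_\mu\big[1_B\,|h_c-\alpha|\big],\qquad\theta=\min_{\alpha\in[0,1]}V(\alpha).$$

Applying (4.3) with $w'=x-q$, first for $w=x-c$ and then for $w=c-q$, gives

$$|h_q(x)-h_c(x)|\le\epsilon\qquad\text{if }q\in Q_j\text{ and }\|x-c\|\ge\delta_{j-1},\tag{4.4}$$

$$\big|h_q(x)-\psi(\|q-c\|)\big|\le\epsilon\qquad\text{if }\|q-c\|\ge2\delta_j\text{ and }x\in B.\tag{4.5}$$

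Choose $q\in Q_j$ with $\psi(\|q-c\|)$ within $\epsilon$ of a minimizer of $V$. Using (4.5) on $B$, the bound $1$ on the shell, and (4.4) elsewhere, we get

$$d_\mu(h_q,h_c)\le\theta+3\epsilon.\tag{4.6}$$

Let $\hat V$ be the empirical version of $V$ on $\tilde x$. The following three events have probability tending to one as $n\to\infty$, uniformly in $\mu$.

1. $d_\mu(g,g')\le\rho_{\tilde x}(g,g')+\epsilon$ for all $g,g'\in\mathcal H^{\lceil MK\rceil}$. This follows from Hoeffding's inequality, since that level is finite.
2. $d_\mu(h_p,h_c)\le\rho_{\tilde x}(h_p,h_c)+3\epsilon$ for all $p\in Q$ with $\|p-c\|\le\delta$. This follows from Lemma 4.2 and (2.2).
3. $V(\alpha)\le\hat V(\alpha)+3\epsilon$ for all $\alpha\in[0,1]$. This follows from Hoeffding's inequality on a grid of mesh $\epsilon$, since $V$ and $\hat V$ are 1-Lipschitz.

Suppose that all three occur and that $\tau_n\le\epsilon$. By Definition 4.1, the pool contains some $g\in\mathcal H^{\lceil MK\rceil}$ with $\rho_{\tilde x}(g,h_q)<\epsilon$. The first event and (4.6) give

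$$d_\mu(g,h_c)\le\theta+5\epsilon.\tag{4.7}$$

Next, choose $q_i\in Q$ with $q_i\to c$ and $\psi(\|q_i-c\|)\to0$. Then $h_{q_i}\to h_c$ at every point, including $c$. So some member of the structure is within $\epsilon$ of $h_c$ in empirical distance. The pool therefore also contains an $h_p$ with $\rho_{\tilde x}(h_p,h_c)\le2\epsilon$.

If $\|p-c\|\le\delta$, the second event gives $d_\mu(h_p,h_c)\le5\epsilon$.

Otherwise $\|p-c\|>\delta\ge2\delta_j$, and (4.5) applies to $p$. With $\alpha=\psi(\|p-c\|)$, it gives

$$\hat V(\alpha)\le\rho_{\tilde x}(h_p,h_c)+\epsilon\le3\epsilon .$$

The third event then yields $\theta\le6\epsilon$, and (4.7) yields $d_\mu(g,h_c)\le11\epsilon$.

In both cases the pool has a member within $11\epsilon$ of $h_c$. Lemma 4.1 completes the proof. $\square$

The separation is also visible on a single distribution. For fixed $c$, Theorem 4.1 gives a positive sequence $b_m\to0$ that bounds the expected error of $g_{\rm sec}$ on every $P$ labeled by $h_c$. Given a GC sieve, take $c$ from Corollary 3.1 and put $\epsilon_m=\sqrt{b_m}$. On the resulting $P$, the sieve has error at least $\sqrt{b_m}$ for all large $m$.

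### 4.2 The general case

Now let $X$ be any set. The radial class shows that we cannot ask for one structure whose levels satisfy $r=0$. The correct condition allows a different structure for each accuracy.

**Procedure 4.2.** Given nested structures $\{\mathcal H_j^k\}_{k\ge1}$ for $j=1,2,\dots$, run Procedure 4.1 with the following pool. Take the union of $M$-simple empirical $\tau_n$-covers for the first $n$ structures, each with at most $\lceil2/\tau_n\rceil^n$ members. In (4.1), use $N_n=n\lceil2/\tau_n\rceil^n$.

Like $g_{\rm sec}$, this procedure needs no numerical bound on the complexity of any level.

**Theorem 4.2.** *For a nonempty class $\mathcal H\subseteq[0,1]^X$, the following are equivalent.*

*(i) Some procedure learns $\mathcal H$.*

*(ii) For each $j\ge1$ there is a nested structure $\{\mathcal H_j^k\}_{k\ge1}$ with union $\mathcal H$ such that $r(\mathcal H_j^k)\le1/j$ for all $k$.*

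*With any structures as in (ii), and any choice of covers, Procedure 4.2 learns $\mathcal H$.*

*Proof:* See the Appendix.

The equivalence adapts the known scale-by-scale relation between learning and uniform convergence ([16], [17], [18]). Theorems 3.1 and 4.1 show that the structure in (ii) cannot be chosen independently of $j$. This remains so even if its levels may lie outside $\mathcal H$ and need only approximate the members of $\mathcal H$ in the supremum norm.

One structure was enough for $g_{\rm sec}$ on the radial class. This is not always so when the structure lies inside the class and ties may be broken arbitrarily.

**Theorem 4.3.** *There is a learnable class $\mathcal F$ of $[0,1]$-valued functions with the following property. For every nested structure of subsets of $\mathcal F$, the ties in the box construction can be broken so that $g_{\rm sec}$ does not learn $\mathcal F$.*

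*Proof:* See the Appendix.

## 5 Concluding Remarks

For real-valued hypotheses, comparing complexities can accomplish something that confining the search to a GC class cannot. The radial class is learned by simple empirical covering with finite levels, while every GC sieve has worst-case error at least $1/2$ on some fixed target. The hard distributions in the Appendix can all be placed on finitely supported rational sequences, so the separation also holds on a countable input space.

The lower bound is specific to GC sieves. It does not exclude, for instance, penalties spread over the doubly indexed family of Theorem 4.2, whose members need not be GC classes. We leave open whether every learnable class can be learned by $g_{\rm sec}$ with one structure of GC levels, when those levels may lie outside the class.

## Appendix

### A.1 Proof of Lemma 2.1

If $y_i=(1+\sigma_i)/2$, then $|g(x_i)-y_i|=y_i-\sigma_ig(x_i)$. Hence, for fixed $\tilde x\in X^m$,

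$$E\inf_{g\in\mathcal G}\frac1m\sum_{i=1}^m|g(x_i)-y_i|=\frac12-R_{\tilde x}(\mathcal G).\tag{A.1}$$

(c) Take $\tilde z\in X^L$ with $L>m^2$. Under $P$, let $x=z_I$ for a uniform index $I$, and let $y$ be an independent fair bit. Every hypothesis has error $1/2$.

An average over $L$ indices equals the mean of the averages over their $m$-element subsets. Therefore $R_{\tilde z}(\mathcal G)$ is at most the mean of $R_{\tilde x}(\mathcal G)$ over the $m$-element subsequences $\tilde x$ of $\tilde z$. The sampled indices are distinct with probability at least $1-m^2/L$, and Rademacher averages are nonnegative. Thus

$$E\,R_{\tilde x}(\mathcal G)\ge(1-m^2/L)\,R_{\tilde z}(\mathcal G).$$

The right side exceeds $\gamma$ for suitable $L$ and $\tilde z$. Now use (A.1).

(a) If $r(\mathcal G)=0$, apply (2.2). If $r(\mathcal G)>0$, then (c) gives, for each $m$, a distribution under which the supremum has expectation at least $r(\mathcal G)/2$. As the supremum is at most $1$, it cannot tend to zero in probability uniformly.

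(b) Fix $\epsilon>0$. Choose $n$ so that, for every $\mu$, some $\tilde x\in X^n$ estimates all distances in $\mathcal G$ to within $\epsilon$. Given $\tilde z\in X^L$, let $\mu$ be its empirical distribution and take such an $\tilde x$.

Divide $\mathcal G$ into at most $\lceil1/\epsilon\rceil^n$ groups, so that two members of a group differ by at most $\epsilon$ at every point of $\tilde x$. They are then within $2\epsilon$ in $d_\mu$. By (2.1),

$$R_L(\mathcal G)\le2\epsilon+\sqrt{2n\ln\lceil1/\epsilon\rceil/L}.$$

Thus $r(\mathcal G)\le2\epsilon$ for every $\epsilon>0$. $\square$

### A.2 Proof of Lemma 3.1

Replacing each $g$ by $1-g$ does not change $R_D$, so we may assume $b=0$. Passing to the closed convex hull does not change $R_D$ either, so we may assume that $\mathcal G$ is compact and convex. Let

$$e=\max_{c\in T}\ \max_{\mu\text{ on }W_c}\ \min_{g\in\mathcal G}E_\mu|g-y_c|.$$

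Since $y_c$ is 0/1-valued, the expectation is affine in $g$ as well as in $\mu$. By the minimax theorem, for each $c$ there is a $g_c\in\mathcal G$ with $|g_c-y_c|\le e$ throughout $W_c$.

Let $c$ be uniform on $T$, and let $s$ be an independent uniform vector of $D^k$ signs. Write $sv$ for the coordinatewise product, and define

$$F(v)=E\,g_c(c+sv)\qquad(v\in T).$$

Changing the signs of coordinates of $v$ does not change $F(v)$. Also,

$$F(v)\le e\ \text{ if }|v|=1,\qquad F(v)\ge1-e\ \text{ if }|v|=3^k.\tag{A.2}$$

We construct $v_0,\dots,v_k$ such that all coordinates of $v_\ell$ lie in $\{1,3,9,\dots,3^\ell\}$, exactly $D^{k-\ell}$ of them equal $3^\ell$, and

$$F(v_\ell)\le e+2\ell R_D(\mathcal G).\tag{A.3}$$

Start with $v_0=(1,\dots,1)$. Suppose that $v=v_\ell$ has been constructed, with $\ell<k$. Split the coordinates at which $v$ equals $3^\ell$ into $D$ blocks $I_1,\dots,I_D$ of equal size. Let $v^{(i)}$ be $v$ with the block $I_i$ multiplied by $3$. For $\sigma\in\{-1,1\}^D$, let $w_\sigma$ be $v$ with each block $I_i$ multiplied by $\sigma_i$.

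Draw $z\in T$, $s$ and $\sigma$ independently and uniformly, and put

$$c=z-sw_\sigma,\qquad x_i=z+2\cdot3^\ell\,s1_{I_i}\quad(i=1,\dots,D).$$

Then

$$x_i=c+s\big(w_\sigma+2\cdot3^\ell1_{I_i}\big).$$

On $I_i$, the vector in parentheses equals $(\sigma_i+2)3^\ell$. Elsewhere it equals $v$ up to signs. So, up to signs, it is $v^{(i)}$ if $\sigma_i=1$ and $v$ if $\sigma_i=-1$. Given $\sigma$, the variables $c$ and $s$ are independent and uniform. It follows that

$$E\big[\sigma_i\,g_c(x_i)\big]=\tfrac12\big(F(v^{(i)})-F(v)\big).$$

On the other hand, the points $x_1,\dots,x_D$ depend only on $z$ and $s$, and $g_c$ always belongs to $\mathcal G$. Conditioning on $z$ and $s$ gives

$$\frac1D\sum_{i=1}^DE\big[\sigma_i\,g_c(x_i)\big]\le R_D(\mathcal G).$$

Hence $F(v^{(i)})\le F(v)+2R_D(\mathcal G)$ for some $i$. Take $v_{\ell+1}=v^{(i)}$.

Finally, $|v_k|=3^k$. By (A.2) and (A.3), $1-e\le e+2kR_D(\mathcal G)$, which is the claim. $\square$

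### A.3 Proof of Theorem 3.1

Fix a GC class $\mathcal G$ and $\eta>0$. Let $U(\mathcal G,\eta)$ be the set of centers $c$ for which some finitely supported $\mu$ satisfies

$$\mu(\{c\})=0\qquad\text{and}\qquad\inf_{g\in\mathcal G}d_\mu(g,h_c)>\tfrac12-\eta .$$

This set is open. Indeed, $h_{c'}(x)\to h_c(x)$ as $c'\to c$ at each of the finitely many points in the support of $\mu$. So the same $\mu$ works for all $c'$ near $c$.

To show that it is dense, take a finitely supported rational sequence $z$ and an integer $j\ge1$. Put $k=2j+1$. Since $r(\mathcal G)=0$, we can choose $D$ with $kR_D(\mathcal G)<\eta$. Let $T$ be the torus of Lemma 3.1.

For $u\in T$, list the numbers $|u-w|$, $w\in T$, in a fixed order and append zeros. This gives $\phi(u)\in c_0$ with $\|\phi(u)\|\le3^k$ and $\|\phi(u)-\phi(u')\|=|u-u'|$. Define

$$\Phi(u)=z+3^{-(j+1)^2}\phi(u).$$

The image of $\Phi$ lies within $3^{-j^2}$ of $z$. The distances $1$ and $3^k$ in $T$ become $3^{-(j+1)^2}$ and $3^{-j^2}$, at which $\psi$ takes the values $0$ and $1$ in some order. So, for the appropriate $b$, we have $h_{\Phi(u)}\circ\Phi=y_u$ on $W_u$ for every $u\in T$.

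Apply Lemma 3.1 to $\{g\circ\Phi:g\in\mathcal G\}$, whose Rademacher average on $D$ points is at most $R_D(\mathcal G)$. We obtain $u\in T$ and a distribution on $W_u$ whose image under $\Phi$ shows that $\Phi(u)\in U(\mathcal G,\eta)$. Since $j$ is arbitrary and the possible $z$ are dense, $U(\mathcal G,\eta)$ is dense.

By Baire's theorem, $\bigcap_{i,\ell\ge1}U(\mathcal G_i,1/\ell)$ is a dense $G_\delta$ set. Each of its points has the required property. $\square$

### A.4 Proof of Theorem 4.2

Suppose that $A$ learns $\mathcal H$. Let $\mathcal H_j^k$ be the set of $h\in\mathcal H$ such that

$$E\operatorname{err}(P,A[\tilde s(m)])\le\operatorname{err}(P,h)+1/j\qquad\text{for all }P\text{ and all }m\ge k.$$

These sets increase with $k$. Because errors are at most $1$, Definition 2.1 implies that their union is $\mathcal H$. Empty levels can be discarded, so it suffices to bound $r(\mathcal H_j^k)$ when $\mathcal H_j^k$ is nonempty.

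Take $\tilde z\in X^L$ and independent fair bits $y_1,\dots,y_L$. Let $P$ draw $(z_I,y_I)$ for a uniform index $I$. Given the sampled indices, $A[\tilde s(k)]$ is independent of the bits at all other indices. Its error, averaged over the sample and the bits, is therefore at least $\frac12(1-k/L)$.

By (A.1), the average of $\inf_{h\in\mathcal H_j^k}\operatorname{err}(P,h)$ over the bits is $\frac12-R_{\tilde z}(\mathcal H_j^k)$. The definition of $\mathcal H_j^k$ now gives

$$R_{\tilde z}(\mathcal H_j^k)\le\frac1j+\frac k{2L}.$$

This proves (ii).

Conversely, assume (ii). Fix $h\in\mathcal H$ and $j$, and choose $k$ with $h\in\mathcal H_j^k$. For $n\ge j$, the pool of Procedure 4.2 contains some $g\in\mathcal H_j^{\lceil Mk\rceil}$ with $\rho_{\tilde x}(g,h)<\tau_n$. By (2.2), applied to this fixed level,

$$d_\mu(g,h)\le\tau_n+3/j$$

with probability tending to one, uniformly in $\mu$. Since $j$ is arbitrary, Lemma 4.1 shows that the procedure competes with $h$. $\square$

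### A.5 Proof of Theorem 4.3

Let $\Omega$ be the set of sequences $\omega=(A_1,A_2,\dots)$ of finite subsets of $\mathbb N=\{1,2,\dots\}$. With the product of discrete topologies, $\Omega$ is completely metrizable. Let $X$ consist of the pairs $(j,i)\in\mathbb N^2$ and one further point $t_u$ for each finite or infinite sequence $u$ of finite subsets of $\mathbb N$. Define $\mathcal F=\{f_\omega:\omega\in\Omega\}$ by

$$f_\omega(j,i)=\frac1j\,1[i\in A_j],\qquad f_\omega(t_u)=1[u\text{ is an initial segment of }\omega].$$

Here $\omega$ counts as an initial segment of itself. We identify $\mathcal F$ with $\Omega$.

To see that $\mathcal F$ is learnable, let $\mathcal F_j^k$ consist of the $f_\omega$ with $A_1,\dots,A_j\subseteq\{1,\dots,k\}$. Among any $m$ points, this class has at most $2^{jk}$ patterns on the pairs with first coordinate at most $j$. It has at most $m+1$ patterns on the points $t_u$, since the longest $u$ with value $1$ determines the rest. Its other values are at most $1/j$. By (2.1), $r(\mathcal F_j^k)\le1/j$, and Theorem 4.2 applies.

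Now take any nested structure $\{\mathcal F^k\}$ of subsets of $\mathcal F$. If it omits some $f_\omega$, let $P$ be the point mass at $(t_\omega,1)$. Then every output has error $1$, while $f_\omega$ has error $0$.

Otherwise, Baire's theorem gives a least $k$ for which $\mathcal F^k$ is somewhere dense. The previous level $\mathcal F^{k-1}$ is nowhere dense, where $\mathcal F^0=\emptyset$. So there is a finite sequence $u$, of length $j-1$ say, such that no extension of $u$ lies in $\mathcal F^{k-1}$ and $\mathcal F^k$ is dense among these extensions. For each finite set $A$, some member of $\mathcal F^k$ then begins with $(u,A)$, and it has least level among all hypotheses that begin with $u$.

Fix a target $f$ that begins with $(u,\emptyset)$. Given $n$, let $P$ be labeled by $f$, with mass $1/2$ at $t_u$ and mass $1/(4n)$ at each of $(j,1),\dots,(j,2n)$. With probability $1-2^{-n}$, the point $t_u$ occurs in $\tilde x$. Suppose that it does, and that $\tau_n<1/j$. Each box then contains at most one pattern of $\mathcal F$ on $\tilde x$.

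For each pattern with value $1$ at $t_u$, choose a representative of least level whose set $A_j$ contains every $i\le2n$ for which $(j,i)$ is absent from $\tilde x$. There are at least $n$ such $i$, so this representative has error at least $1/(4j)$. Every other representative vanishes at $t_u$ and has error at least $1/2$. Thus the output has error at least $1/(4j)$, whereas $\operatorname{err}(P,f)=0$. So $g_{\rm sec}$ does not compete with $f$. $\square$
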